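# Smoothness of the positional basis determines the cost of attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Zhong decompose the hidden states of a transformer as
$$\mathbf h_t=\boldsymbol\mu+\mathbf{pos}_t+\mathbf{ctx}+\mathbf{resid}_t$$
and find that the positional basis $(\mathbf{pos}_t)_{t\le T}$ is smooth and often large. We ask how much computation this smoothness saves, and we determine the exponent. Suppose that the head dimension is $O(\log T)$, the residuals have norm $o(\sqrt{\log T})$, and the $(m,m)$-th difference of the positional Gram matrix is at most $T^{2m\gamma}$. We show that (1) softmax attention can be computed to inverse polynomial accuracy in time $O(T^{1+\gamma+\varepsilon})$, even when the embeddings have polynomially large norm, and (2) under the Strong Exponential Time Hypothesis the exponent $1+\gamma$ is optimal, even when position and content are exactly orthogonal. In particular, a low-frequency positional basis gives almost linear time, far outside the bounded-entry regime of Alman and Song. The main ingredient is an almost linear decomposition of nonnegative matrices $f_t(s)+g_s(t)$, where each row and each column carries its own polynomial of fixed degree.

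## 1 Introduction

An attention head on $T$ tokens takes quadratic time by the direct method. With head dimension $\Theta(\log T)$, almost linear time is possible when all queries and keys are short. For slightly longer vectors, the Strong Exponential Time Hypothesis (SETH) rules out any fixed polynomial saving (Alman and Song, 2023). Trained transformers have long embeddings, but these are highly structured. Song and Zhong (2023) report that a significant component of the embeddings depends only on position, and does so smoothly.

We first fix the setting. Let $\mathbf h_1,\ldots,\mathbf h_T\in\mathbb R^d$ be the embeddings of one sequence at the input of a head, arranged as the rows of $\mathbf H$. Given $\mathbf W^q,\mathbf W^k,\mathbf W^v\in\mathbb R^{d\times d_{\rm head}}$, put $\mathbf q_t=(\mathbf W^q)^\top\mathbf h_t$ and $\mathbf k_s=(\mathbf W^k)^\top\mathbf h_s$. Define
$$A_{t,s}=\frac{\exp\langle\mathbf q_t,\mathbf k_s\rangle\,\mathbf 1\{s\le t\}}{\sum_{s'\le t}\exp\langle\mathbf q_t,\mathbf k_{s'}\rangle},\qquad \mathrm{AttnHead}(\mathbf H)=\mathbf A\mathbf H\mathbf W^v.$$
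We absorb the temperature and the scale of the weights into the embeddings, so that $\|\mathbf W^q\|_{\rm op},\|\mathbf W^k\|_{\rm op}\le1$.

### 1.1 A computational question about the decomposition

By averaging over sequences and over positions, Song and Zhong obtain
$$\mathbf h_t=\boldsymbol\mu+\mathbf{pos}_t+\mathbf{ctx}+\mathbf{resid}_t,\tag{1}$$
where the global mean $\boldsymbol\mu$ and the context vector $\mathbf{ctx}$ are constant along the sequence. They observe that the positional basis is smooth, has low rank, and is nearly orthogonal to the context vectors (*incoherence*). They also suggest that smoothness makes attention efficient, and support this with a heuristic about local attention. We ask:

> *What is the complexity of attention as a function of the smoothness of the positional basis?*

Our answer has three parts.

1. Smoothness gives a fast algorithm, whether or not attention is local or sparse (Theorem 1).
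2. The exponent of this algorithm is optimal under SETH, and incoherence does not lower it (Theorem 2).
3. The saving comes from a geometric fact about polynomial rows and columns, which fails for general low-rank matrices (Theorem 3).

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. For a polynomial $p$ and an interval $J$, let $\|p\|_J=\sup_J|p|$. Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ may depend on every parameter declared fixed. A *rectangle* is a product $R\times C$ of arbitrary sets of rows and columns, and its *size* is $|R|+|C|$.

## 2 Smoothness sets the exponent

**The smoothness parameter.** Let $\Delta\mathbf{pos}_t=T(\mathbf{pos}_t-\mathbf{pos}_{t-1})$, and define
$$S_m=\max_{m<t\le T}\|\Delta^m\mathbf{pos}_t\|^2.$$
Let $G_{t,t'}=\langle\mathbf{pos}_t,\mathbf{pos}_{t'}\rangle$. Its mixed difference $\Delta^{(m,m)}\mathbf G$ has entries $\langle\Delta^m\mathbf{pos}_t,\Delta^m\mathbf{pos}_{t'}\rangle$, so $S_m$ is the largest absolute entry of that matrix. Theorem 1 of Song and Zhong uses the reflected periodic extension $\tilde{\mathbf G}$, for which $S_m\le\|\Delta^{(m,m)}\tilde{\mathbf G}\|_{\max}$. We do not normalize $\mathbf{pos}_t$, since softmax is sensitive to scale.

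**Assumption 1.** We have $d=T^{o(1)}$ and $d_{\rm head}\le c_0\log T$ for a fixed $c_0$. Embeddings and weights are given in fixed point with at most $c_0\log T$ bits per entry. In (1), $\max_t\|\mathbf{resid}_t\|^2=o(\log T)$.

Thus $\boldsymbol\mu$, $\mathbf{pos}_t$ and $\mathbf{ctx}$ may have any polynomial size, and the angles between the components are arbitrary.

### 2.1 A fast algorithm from smoothness

**Theorem 1.** *Fix integers $m,a\ge1$ and reals $\gamma\in[0,1]$ and $\varepsilon>0$. There is a deterministic algorithm which, under Assumption 1 and $S_m\le T^{2m\gamma}$, runs in time $O(T^{1+\gamma+\varepsilon})$ and lists the nonzero entries of two matrices $\boldsymbol\Phi,\boldsymbol\Psi$ satisfying*
$$\|\mathbf A-\boldsymbol\Phi\boldsymbol\Psi^\top\|_{\max}\le T^{-a}.$$
*Consequently, $\mathrm{AttnHead}(\mathbf H)$ can be computed to entrywise error $T^{-a}$ within the same time bound.*

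The algorithm reads only the embeddings and the weights. It is enough that some decomposition (1) with the stated properties exists. The proof also applies without the causal mask.

**Corollary 1.** *Under Assumption 1, suppose that*
$$\mathbf{pos}_t=\sum_{0\le j\le T^\gamma}\mathbf c_j\cos\big(\pi j(t-\tfrac12)/T\big),\qquad\|\mathbf c_j\|\le T^{O(1)}.\tag{2}$$
*Then the conclusions of Theorem 1 hold. In particular, with $T^{o(1)}$ frequencies the time is $O(T^{1+\varepsilon})$ for every $\varepsilon>0$.*

Indeed, (2) gives $S_m\le T^{O(1)}(\pi T^\gamma)^{2m}$, where the first factor does not depend on $m$. For a large fixed $m$, this is eventually at most $T^{2m(\gamma+\varepsilon/2)}$. We apply Theorem 1 with $\gamma+\varepsilon/2$ and $\varepsilon/2$, or compute directly if $\gamma+\varepsilon/2>1$.

**Sharp heads are covered.** The bounded-entry regime is the case $\boldsymbol\mu=\mathbf{pos}_t=\mathbf{ctx}=\mathbf 0$, in which every attention row is within a factor $T^{o(1)}$ of uniform. In contrast, take $\mathbf h_t=T\sqrt{\log T}\,(\cos(\pi t/T),\sin(\pi t/T))$ and let the query map rotate back by one step. This gives a nearly perfect previous-token head. Theorem 1 covers it for every $\gamma>0$, with $m$ large.

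**The residuals cannot be dropped.** A residual key is multiplied by a large positional query, and conversely. Both cross constituents of the QK matrix can therefore be polynomially large, and they can decide which tokens receive attention.

### 2.2 A matching lower bound under exact incoherence

**Theorem 2.** *Assume SETH, and fix $m\ge1$, $\gamma\in(0,1]$ and $\varepsilon>0$. For some $c_0$, no algorithm computes $\mathrm{AttnHead}(\mathbf H)$ to entrywise error $1/4$ in time $O(T^{1+\gamma-\varepsilon})$ on all inputs allowed by Theorem 1. This remains true for roundings of embeddings with all of the following properties:*

- *$d=O(\log T)$ and $\|\mathbf{resid}_t\|\le1$;*
- *$\|\Delta^{(m,m)}\tilde{\mathbf G}\|_{\max}\le T^{2m\gamma}$, and (2) holds;*
- *$\langle\mathbf{pos}_t,\mathbf{ctx}\rangle=\langle\mathbf{pos}_t,\mathbf{resid}_s\rangle=0$ for all $t,s$.*

Up to arbitrarily small powers of $T$, and under SETH, the worst-case cost of attention for $S_m\ge1$ is therefore
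$$T\cdot\min\big\{T,\ S_m^{1/(2m)}\big\}.$$
For a low-frequency basis, it is the sequence length times the number of frequencies.

**Remark 1.** A restriction on the residuals is needed. If their squared norm may be a large constant times $\log T$, the lower bound of Alman and Song (2023) for unmasked attention applies with no positional component at all.

## 3 Key structure: polynomial rows and polynomial columns

On a window of $T^{1-\gamma}$ positions, smoothness lets us write $\mathbf q_t=\bar{\mathbf q}(t)+\mathbf u_t$ and $\mathbf k_s=\bar{\mathbf k}(s)+\mathbf v_s$. Here $\bar{\mathbf q},\bar{\mathbf k}$ are polynomial curves and $\mathbf u_t,\mathbf v_s$ are short. Then
$$\langle\mathbf q_t,\mathbf k_s\rangle=\underbrace{\langle\mathbf q_t,\bar{\mathbf k}(s)\rangle}_{\text{polynomial in }s}+\underbrace{\langle\bar{\mathbf q}(t),\mathbf v_s\rangle}_{\text{polynomial in }t}+\underbrace{\langle\mathbf u_t,\mathbf v_s\rangle}_{\text{small}}.\tag{3}$$
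The sum of the first two terms need not be smooth in either variable. Softmax depends on its entries near the row maxima, and there may be quadratically many of them. The next theorem organizes these entries.

**Theorem 3.** *Fix an integer $K\ge1$ and $\varepsilon>0$. There are a constant $\Gamma$ and a deterministic algorithm with the following property. Let $\mathcal R,\mathcal C\subset\{0,\ldots,n-1\}$, and let $B\ge\max\{n,2\}$ be an integer. Let $f_t$ $(t\in\mathcal R)$ and $g_s$ $(s\in\mathcal C)$ be polynomials of degree at most $K$, bounded in absolute value by $B$ on $[0,n]$. Suppose that*
$$F(t,s):=f_t(s)+g_s(t)\ge0\qquad\text{on }\mathcal R\times\mathcal C.$$
*In $O(nB^\varepsilon)$ arithmetic operations and comparisons, the algorithm lists pairwise disjoint rectangles of total size $O(nB^\varepsilon)$ whose union contains $\{F\le1\}$ and is contained in $\{F\le\Gamma\}$.*

*If the coefficients are rationals with $O(\log B)$ bits, all intermediate numbers have $O(\log^2B)$ bits.*

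Call $(t,s)$ a *contact* if $F(t,s)\le1$. The proof rests on the following principle.

> *Nearby rows whose contacts interleave must carry nearly the same polynomial.*

Among nearby rows, those with widely spread contacts are thus described by a short list of polynomials. If a column touches such rows near $K+1$ separated locations, interpolation determines its polynomial to much higher precision. Otherwise, the column is expensive to localize near at most $K$ locations. We watch many more than $K$ locations at once, so one of them is rarely expensive, and we resolve the column there.

**Remark 2.** Low rank alone does not give Theorem 3. The standard grid example has $n$ points and $n$ lines with $O(\log n)$-bit integer data and $\Omega(n^{4/3})$ incidences. Let $F$ be $n$ times the square of the line equation evaluated at the point. This matrix is nonnegative and has rank at most six. For $n>\Gamma$, a rectangle inside $\{F\le\Gamma\}$ consists of incidences, so it has one row or one column. Every cover of the contacts by such rectangles has size $\Omega(n^{4/3})$.

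## 4 Related work

The decomposition (1) and the smoothness measure are due to Song and Zhong (2023). Their theorems derive low rank from smoothness and a kernel factorization from incoherence. Dong et al. (2024) use the decomposition to extend context windows. We are not aware of an earlier complexity bound in terms of this geometry.

The closest algorithm is that of Alman and Song (2023), and we use their polynomial method for the last term of (3). For large entries, Gupta et al. (2025) obtain time $\tilde O(T^{2-1/r})$ at constant rank $r$, and prove quadratic hardness at a very slowly growing dimension. Huang and Chen (2026) improve the fixed-dimension bounds to match the best known ones for maximum inner product, whose exponent is $2-\Theta(1/r)$. These bounds give no polynomial saving when $d_{\rm head}=\Theta(\log T)$. Even on the first two terms of (3), their exponent tends to $2$ as the degree grows, whereas ours is $1+\varepsilon$ at every fixed degree.

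Several auxiliary steps have precedents. Gupta et al. discard entries far below the row maximum and expand the rest polynomially. Huang and Chen use disjoint rectangles and an interpolation in the temperature. Recursive splitting of the causal mask appears in Han et al. (2024). Reductions from orthogonal vectors to attention go back to Keles et al. (2023), and Haverbeck et al. (2026) study hardness at coarse accuracy. Our reduction places one of the two sets of vectors on a smooth positional curve.

Geometrically, Theorem 3 concerns two families of curves in $\mathbb R^3$, one lying above the other. For arbitrary lines in this position, Chan and Zheng (2021) find the vertically closest pair in expected time $O(n^{4/3})$. For curves of degree $K$, general semialgebraic methods give decompositions of size $n^{2-\Theta(1/K)}$ (Agarwal et al., 2022). We use the additional facts that each family lies in parallel planes and that the numerical range is polynomial. Our interpolation step is a real, one-sided relative of arguments in low-degree testing (Polishchuk and Spielman, 1994; Arora and Sudan, 2003).

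## 5 Limitations

The results are asymptotic, and the constants in Theorem 3 are too large for practical use. We do not claim that current models satisfy the residual bound in Assumption 1. Fast rotary embeddings can destroy the smoothness of queries and keys, and they are not covered.

The lower bound is conditional on SETH. It uses weights that couple content to position, so heads whose cross constituents vanish might admit a smaller exponent.

## References

- P. K. Agarwal, B. Aronov, E. Ezra, M. J. Katz and M. Sharir. Intersection queries for flat semi-algebraic objects in three dimensions and related problems. arXiv:2203.10241, 2022.
- J. Alman and Z. Song. Fast attention requires bounded entries. arXiv:2302.13214, 2023.
- S. Arora and M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 2003.
- T. M. Chan and D. W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. arXiv:2111.03744, 2021.
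- Z. Dong et al. Exploring context window of large language models via decomposed positional vectors. arXiv:2405.18009, 2024.
- S. Gupta, B. Huang, B. Saha, Y. Xu and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.
- I. Han et al. HyperAttention: long-context attention in near-linear time. *ICLR*, 2024.
- L. Haverbeck et al. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.
- Z. Huang and G. Chen. Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- F. D. Keles, P. M. Wijewardena and C. Hegde. On the computational complexity of self-attention. *ALT*, 2023.
- A. Polishchuk and D. Spielman. Nearly-linear size holographic proofs. *STOC*, 1994.
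- J. Song and Y. Zhong. Uncovering hidden geometry in Transformers via disentangling position and context. arXiv:2310.04861, 2023.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.

## Appendix A. Proofs

Throughout, $T$ is sufficiently large. Section A.1 uses Theorem 3, which is proved independently in Section A.3.

### A.1 Proof of Theorem 1

Put $c=a+7$ and $w=\lfloor T^{1-\gamma}\rfloor$. If $w<2m$, direct computation meets the time bound. So assume $w\ge2m$.

**Local polynomial curves.** Consider a window of $w$ consecutive positions. By Newton's formula, the polynomial of degree less than $m$ through the first $m$ positional vectors approximates $\mathbf{pos}_t$ on the window within
$$\binom wm T^{-m}\sqrt{S_m}\le1.$$
Hence $\mathbf h_t$ is within $1+\rho$ of a polynomial curve of that degree, where $\rho=\max_t\|\mathbf{resid}_t\|$.

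Let $\bar{\mathbf h}$ interpolate the observed embeddings at $m$ positions of the window with spacing $\lfloor w/m\rfloor\ge w/(2m)$. Each Lagrange polynomial is at most $(2m)^{m-1}$ in absolute value on the window, so
$$\|\mathbf h_t-\bar{\mathbf h}(t)\|\le\big(1+m(2m)^{m-1}\big)(1+\rho).$$
Cut the sequence into blocks of length $w$. For a shorter final block, use the curve fitted to the last $w$ positions. Applying the weights gives (3) on every pair of blocks, with
$$|\langle\mathbf u_t,\mathbf v_s\rangle|\le\eta\log T,\qquad\eta=o(1).\tag{4}$$

**Removing the mask.** We partition $\{s\le t\}$ into products of intervals, called *pieces*. Each pair of blocks below the diagonal is one piece. Each diagonal triangle is split recursively into a product of intervals and two triangles of half the size. If $n$ denotes the longer side of a piece, then
$$\sum_{\text{pieces}}n=O(T^2/w+T\log T)=O(T^{1+\gamma}\log T).\tag{5}$$

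Fix a piece and shift both of its index sets to start at zero. Let $X_{t,s}$ be the sum of the first two terms of (3), and let $x_t=\max_sX_{t,s}$ within the piece. The polynomials that define $X$ have degree at most $m$ and rational coefficients with $O(\log T)$ bits. By a *factorization* of a matrix we mean a pair $\boldsymbol\Phi,\boldsymbol\Psi$, listed by nonzero entries, such that $\boldsymbol\Phi\boldsymbol\Psi^\top$ approximates it entrywise.

**Lemma 1.** *Let $\beta\in[T^{-O(1)},1]$ be a power of two, and let $z_t\ge\beta x_t$ be given integers of size $T^{O(1)}$. A factorization of $(e^{\beta X_{t,s}-z_t})$ with error $T^{-c}$ can be computed in time $O(nT^{\varepsilon/3})$.*

*Proof.* Put $L=\lceil c\log T\rceil$ and $F=(z_t-\beta X_{t,s})/L\ge0$. Apply Theorem 3 with $K=m$, $B=T^{O(1)}$ and a sufficiently small exponent. This takes $O(nT^{\varepsilon/4})$ operations. Outside the rectangles, $e^{-LF}\le T^{-c}$, and we use zero.

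On the rectangles, $0\le LF\le\Gamma L$. The Taylor polynomial of $e^{-LF}$ of degree $p=\lceil e^2\Gamma L\rceil$ has error at most $(e\Gamma L/(p+1))^{p+1}\le e^{-L}$. Now $F$ is an explicit inner product in dimension $2m+2$. Expanding into monomials writes the Taylor polynomial as an inner product in dimension $\binom{p+2m+2}{2m+2}=(\log T)^{O(1)}$.

Give each rectangle its own columns of $\boldsymbol\Phi$ and $\boldsymbol\Psi$, supported on its rows and its columns respectively. By disjointness, no entry is counted twice. All numbers have $(\log T)^{O(1)}$ bits. ∎

**Finding the row shifts.** We maintain integers $z_t$ with
$$0\le z_t-\beta x_t\le2\log T+6.\tag{6}$$
Start with $z_t=1$ and with $\beta=T^{-O(1)}$ so small that $|\beta X_{t,s}|\le1$. Under (6), the row sum $Z_t=\sum_se^{\beta X_{t,s}-z_t}$ is at least $e^{-6}T^{-2}$. Lemma 1 computes all row sums within $T^{1-c}$, hence with relative error $o(1)$. Since
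$$\beta x_t\le z_t+\log Z_t\le\beta x_t+\log T,$$
we obtain integers $z_t'\in[\beta x_t,\beta x_t+\log T+3]$. Then $(2\beta,2z_t')$ satisfies (6). After $O(\log T)$ doublings we reach $\beta=1$, and Lemma 1 factorizes $e^{X_{t,s}-z_t}\in(0,1]$.

**The residual factor.** Fix $\delta>0$ and let $p=\lceil\delta\log T\rceil$. By (4), the degree-$p$ Taylor polynomial of $e^{\langle\mathbf u_t,\mathbf v_s\rangle}$ has error at most $T^\eta(e\eta/\delta)^p\le T^{-c}$. It is an explicit inner product in dimension
$$\binom{d_{\rm head}+p}{p}\le\big(e(1+c_0/\delta)\big)^p=O(T^{\varepsilon/3}),$$
provided $\delta$ is small enough. Take row-wise tensor products with the factors from Lemma 1. This factorizes $e^{\langle\mathbf q_t,\mathbf k_s\rangle-z_t}$ on the piece, with error at most $T^{-c}(T^\eta+2)\le T^{1-c}$.

**Assembly.** Let $z_t^*$ be the largest shift of row $t$ over all pieces. In each piece, multiply row $t$ by a number in $[0,1]$ within $T^{-c}$ of $e^{z_t-z_t^*}$. Concatenating the factors approximates
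$$e^{\langle\mathbf q_t,\mathbf k_s\rangle-z_t^*}\,\mathbf 1\{s\le t\}$$
within $T^{2-c}$. By (4) and (6), each row sum of this matrix is at least $e^{-6}T^{-2-\eta}\ge T^{-3}$. The factors give that sum within $T^{3-c}$. Dividing each row by its computed sum therefore approximates $\mathbf A$ within $4T^{6-c}\le T^{-a}/2$.

The remaining slack allows us to round the factors to $(\log T)^{O(1)}$ bits before summing across pieces. By (5), the total time is $O(T^{1+\gamma+\varepsilon})$.

Finally, the entries of $\mathbf H\mathbf W^v$ have polynomial size. Running the algorithm with a larger $a$ and returning $\boldsymbol\Phi(\boldsymbol\Psi^\top\mathbf H\mathbf W^v)$ proves the last claim. ∎

### A.2 Proof of Theorem 2

We use the following consequence of SETH (Williams, 2005, with the sparsification lemma of Impagliazzo et al., 2001). For every $\delta>0$ there is a constant $c$ such that no $O(n^{2-\delta})$-time algorithm decides whether two sets of $n$ vectors in $\{0,1\}^{\lceil c\log n\rceil}$ contain an orthogonal pair, one vector from each set.

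We may assume $\varepsilon<\gamma$. Take $\delta=\varepsilon/2$, $\gamma'=\gamma-\varepsilon/2$ and $N=2\lceil n^{\gamma'}\rceil$. Let $T$ be the smallest odd multiple of $N$ that is at least $2n$. Repeat vectors so that the first set is $\mathbf x_1,\ldots,\mathbf x_{T/2}$. Split the second set into $O(n^{1-\gamma'})$ groups of the form $\mathbf y_2,\ldots,\mathbf y_{N/2}$, again allowing repetitions. We handle each group with one attention computation.

**A smooth curve through the group.** Put $\theta_t=\pi(t-\frac12)/T$ and $\vartheta_j=\pi(j-\frac12)/N$. Since $T/N$ is odd, $\vartheta_j=\theta_{t_j}$ for an integer $t_j$. Moreover, $t_j\le T/2$ when $j\le N/2$. Using the Fejér kernel, define
$$\psi(\theta)=\Big(\frac{\sin N\theta}{2N\sin(\theta/2)}\Big)^2,\qquad\phi_j(\theta)=\psi(\theta-\vartheta_j)+\psi(\theta+\vartheta_j),\qquad 1\le j\le N.$$
Each $\phi_j$ is a nonnegative cosine polynomial of degree less than $2N$, and $\phi_j(\vartheta_j)=1$. The $2N$ points $\pm\vartheta_j$ are equally spaced on the circle and $\psi$ has mean $1/(2N)$, so $\sum_j\phi_j=1$.

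Append one coordinate to all vectors, and call the new dimension $r$:
$$\hat{\mathbf x}_i=(\mathbf x_i,1),\qquad\hat{\mathbf y}_1=(\mathbf 0,\tfrac12),\qquad\hat{\mathbf y}_j=\begin{cases}(\mathbf y_j,0),&2\le j\le N/2,\\(\mathbf 0,1),&N/2<j\le N.\end{cases}$$
Set $\Lambda=\lceil40\log T\rceil$ and
$$\mathbf q_{T/2+i}=-\mathbf q_i=\hat{\mathbf x}_i/r,\qquad\mathbf k_t=-\Lambda r\sum_j\phi_j(\theta_t)\hat{\mathbf y}_j,\qquad\mathbf h_t=(\mathbf q_t,\mathbf k_t,\phi_1(\theta_t)).$$
The three weight matrices select the three groups of coordinates. Each coordinate of $\mathbf k_t$ is a cyclic convolution of length $2T$. The fast Fourier transform therefore computes the embeddings to inverse polynomial accuracy in time $T(\log T)^{O(1)}$.

**Geometry.** Add a second sequence in which $\mathbf q_t$ is replaced by $-\mathbf q_t$. For the first sequence, the mean-based decomposition of this pair is
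$$\boldsymbol\mu+\mathbf{pos}_t=(\mathbf 0,\mathbf k_t,\phi_1(\theta_t)),\qquad\mathbf{ctx}=\mathbf 0,\qquad\mathbf{resid}_t=(\mathbf q_t,\mathbf 0,0).$$
This gives the residual bound, the orthogonality and (2). The positional curve is a cosine polynomial of degree less than $2N$ and of polylogarithmic norm. Its values at $\theta_t$, $t\in\mathbb Z$, form the reflected periodic extension. By Bernstein's inequality,
$$\|\Delta^{(m,m)}\tilde{\mathbf G}\|_{\max}\le(2\pi N)^{2m}(\log T)^{O(1)}\le T^{2m\gamma}.$$

**Reading the answer.** In row $T/2+i$, position $s$ has logit $-\Lambda\sum_j\phi_j(\theta_s)\langle\hat{\mathbf x}_i,\hat{\mathbf y}_j\rangle$ and value $\phi_1(\theta_s)\in[0,1]$.

- Suppose that $\mathbf x_i$ is orthogonal to no vector of the group. The logit is at most $-\Lambda(1-\phi_1(\theta_s)/2)$, and it equals $-\Lambda/2$ at $s=t_1$. Positions with value at most $0.9$ receive total weight at most $Te^{-\Lambda/20}\le1/T$. The output is at least $0.9-1/T$.
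- Suppose that $\mathbf x_i\perp\mathbf y_j$. The logit is at most $-\Lambda\phi_1(\theta_s)/2$, and it equals $0$ at $s=t_j$. Positions with value at least $0.1$ receive total weight at most $1/T$. The output is at most $0.1+1/T$.

Rounding the embeddings within $T^{-2}$ changes the outputs by $o(1)$. The rounded input satisfies the hypotheses of Theorem 1, because the rounding error can be placed in the residual. Error $1/4$ still separates the two cases. Hence an $O(T^{1+\gamma-\varepsilon})$ algorithm would decide the original problem in time $O(n^{1-\gamma'}n^{1+\gamma-\varepsilon})=O(n^{2-\varepsilon/2})$, a contradiction. ∎

### A.3 Proof of Theorem 3

Assume $\varepsilon\le1$, and choose constants in the following order:
$$\sigma=\lceil4K/\varepsilon\rceil,\quad\kappa=2^{\sigma+3}(K+1),\quad b=\lceil\kappa^{4/\varepsilon}\rceil,\quad\lambda=2K^2b^{K+1},\quad\alpha=(\sigma b^{K+2})^{K+1}.$$
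Let $M$ be an even power of $b$ with $M\ge\max\{\lambda^{14},(4\alpha)^{8/\varepsilon}\}$. Define
$$D=\lceil\log_bn\rceil,\qquad E=\lceil2\log_MB\rceil,\qquad\bar c=\lfloor KD/\sigma\rfloor,\qquad U=(4\alpha)^E\kappa^Db^{\bar c}.$$
Each of the three factors of $U$ is $O(B^{\varepsilon/4})$, so $U=O(B^{3\varepsilon/4})$.

Until the last step, intervals are real and half-open. The *cells* of an interval are its $b$ equal parts, and its *strips* are its $M$ equal parts. Every strip lies in one cell. Points or strips are *spread* if they lie in distinct, pairwise nonadjacent cells.

**Lemma 2.** *Let $p$ have degree at most $K$, let $J$ be an interval, and let $\tau\ge0$.*

*(a) If $x,y$ lie in one strip of $J$, then $|p(x)-p(y)|\le\lambda\|p\|_J/M$.*

*(b) If $|p|\le\tau$ at $K+1$ spread points of $J$, then $\|p\|_J\le\lambda\tau$.*

*(c) If $x_0<\cdots<x_{K+1}$ are spread points of $J$ and $(-1)^jp(x_j)\le\tau$ for all $j$, then $\|p\|_J\le\lambda^2\tau$.*

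*Proof.* Rescale so that $|J|=1$. Part (a) follows from Markov's inequality $\|p'\|_J\le2K^2\|p\|_J$. For (b), each Lagrange polynomial is bounded by $b^K$.

For (c), the divided difference of order $K+1$ vanishes:
$$\sum_jw_j(-1)^jp(x_j)=0,\qquad w_j=\prod_{l\ne j}|x_j-x_l|^{-1}\in[1,b^{K+1}].$$
Hence $(-1)^jp(x_j)\ge-(K+1)b^{K+1}\tau$. So $|p(x_j)|\le\lambda\tau$ for all $j$, and (b) applies. ∎

Below, $P(x,y)$ always has degree at most $K$ in each variable. A rectangle is *fitted* if it comes with such a $P$ and $|g_s(t)-P(t,s)|\le M$ on it. A rectangle with a single column $s$ is fitted by $P(x,y)=g_s(x)$.

The next lemma is the main step. Given $\sigma$ spread strips of rows, it resolves every column on one of them.

**Lemma 3.** *Let $I_1,\ldots,I_\sigma$ be spread strips of an interval $I\subset[0,n)$, and let $C\subset\mathcal C$ be nonempty. In*
$$O\big(U|\mathcal R\cap I|+(D+E)|C|\big)$$
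*operations, we can partition $C$ and find, for each part $C'$, an index $i$ and a fitted rectangle $R'\times C'\subset I_i\times C'$ that contains every contact in $I_i\times C'$.*

*Proof.* Let $x_i$ be the left endpoint of $I_i$. We build a tree. Each node stores an interval $J$, a nonempty set of columns $C'\subset J$, a polynomial $P$, a level $\omega$, and counters $c_1,\ldots,c_\sigma$. An index $i$ is *live* if $c_i\le\bar c$. For each live $i$, the node also stores a set $R_i\subset\mathcal R\cap I_i$.

Write $\tilde f_t=f_t+P(t,\cdot)$ and $\tilde g_s=g_s-P(\cdot,s)$, so that $F(t,s)=\tilde f_t(s)+\tilde g_s(t)$. We maintain two invariants.

- **(I1)** $\|\tilde g_s\|_I\le\omega$ for all $s\in C'$.
- **(I2)** For each live $i$, the set $R_i$ contains every row of $I_i$ that has a contact in $C'$.

At the root, $J=[0,n)$, $C'=C$, $P=0$, $\omega=B$, $c_i=0$ and $R_i=\mathcal R\cap I_i$. A node is a leaf if $\omega\le M$ or $|J|\le1$. At any other node, put $\tau=\omega/M>1$. Lemma 2(a) gives
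$$|\tilde g_s(x)-\tilde g_s(x')|\le\lambda\tau\qquad(s\in C',\ x,x'\in I_i).\tag{7}$$
We perform Steps 1 and 2 for each live $i$, and then create the children in Step 3.

*Step 1: each row marks cells of $J$.* In each strip of $J$ that meets $C'$, choose as *representative* a column that minimizes $\tilde g_s(x_i)$.

Let $t\in R_i$. By (I1), all its contacts in $C'$ lie in the set $\{y\in J:|\tilde f_t(y)|\le2\omega\}$. The cells that meet this set can be found in $O(1)$ operations using Sturm sequences. If there are at most $2K$ of them, $t$ marks them all.

Otherwise the set contains $K+1$ spread points, so $\|\tilde f_t\|_J\le2\lambda\omega$ by Lemma 2(b). In this case $t$ marks the cells that contain a representative $s^*$ with $F(t,s^*)\le\lambda^3\tau$. Suppose that $(t,s)$ is a contact and $s^*$ represents the strip of $s$. By Lemma 2(a), (7) and the choice of $s^*$,
$$F(t,s^*)\le F(t,s)+2\lambda^2\tau+2\lambda\tau\le\lambda^3\tau.$$
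In both cases, therefore, every contact of $t$ in $C'$ lies in a marked cell.

*Step 2: a short list describes the wide rows.* Call $t$ *wide* if it marks at least $2K+3$ cells, which can happen only in the second case above. The *signature* of a wide row consists of its first, third, …, $(2K+3)$-th marked cells. These $K+2$ cells are pairwise nonadjacent.

Let $t,t'\in R_i$ be wide rows with the same signature. Each signature cell contains a column $s\in C'$ with $F(t,s)\le\lambda^3\tau$. Since $F(t',s)\ge0$, (7) gives
$$\tilde f_t(s)-\tilde f_{t'}(s)\le\lambda^3\tau+\lambda\tau\le2\lambda^3\tau.$$
Each signature cell also contains a column where the same bound holds with $t$ and $t'$ exchanged. Choose the two kinds of columns alternately along the signature. Lemma 2(c) yields
$$\|\tilde f_t-\tilde f_{t'}\|_J\le2\lambda^5\tau.\tag{8}$$

Let the list $\mathcal L_i$ contain $\tilde f_t$ for one wide row of each signature that occurs, so $|\mathcal L_i|\le b^{K+2}$. Say that $s\in C'$ *matches* $i$ if
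$$|\tilde g_s(x_i)+p(s)|\le\lambda^6\tau\qquad\text{for some }p\in\mathcal L_i.\tag{9}$$
A column that has a contact with a wide row of $R_i$ matches $i$. Indeed, (7) and (8) bound the left side of (9) by $1+\lambda\tau+2\lambda^5\tau\le\lambda^6\tau$.

*Step 3: the children partition $C'$.* There are two kinds of children.

**Fit children.** For each column that matches at least $K+1$ live indices, choose such indices $i_0<\cdots<i_K$ and witnesses $p_j\in\mathcal L_{i_j}$. Group these columns by their choices, which gives at most $\alpha$ groups. For one group, let $\ell_j$ be the Lagrange polynomials of the points $x_{i_0},\ldots,x_{i_K}$, and put
$$Q(x,y)=-\sum_{j=0}^K\ell_j(x)p_j(y).$$
By (9) and Lemma 2(b), every column of the group satisfies
$$\|\tilde g_s-Q(\cdot,s)\|_I\le\lambda^7\tau\le\omega/\sqrt M.$$
The group becomes a child with polynomial $P+Q$ and level $\omega/\sqrt M$. It inherits $J$, the counters and the sets $R_i$. Both invariants hold.

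**Split children.** Group the remaining columns by their cell $J'$ of $J$ and by the set $Y$ of live indices they match. Here $|Y|\le K$. Each group becomes a child with interval $J'$ and the same $P$ and $\omega$, so (I1) holds.

- For $i\in Y$, increase $c_i$ by one, and keep all of $R_i$ if $i$ is still live.
- For live $i\notin Y$, keep only the rows of $R_i$ that mark $J'$ and are not wide.

In the second case, no wide row of $R_i$ has a contact in the group, by Step 2. Together with Step 1, this proves (I2).

*Output.* A path from the root has at most $E$ fit steps and at most $D$ split steps. The counters thus sum to at most $KD$, so some index $i$ is live at every leaf. At each leaf, output one such $i$ and the rectangle $R_i\times C'$. It contains the required contacts by (I2). It is fitted by (I1) if $\omega\le M$, and otherwise it has a single column.

*Cost.* The work at a node is linear in $|C'|+\sum_{i\text{ live}}|R_i|$. Each column lies in at most $D+E+1$ nodes.

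Fix a row $t\in I_i$. Consider a node that stores $t$, is reached by $E-e$ fit steps and $D-j$ split steps, and has $c_i=\bar c-r$. We claim that at most
$$V=(4\alpha)^e\kappa^jb^r$$
nodes of its subtree store $t$. This is clear at a leaf. At an internal node we have $e,j\ge1$, and by induction the contributions are as follows.

- The node itself contributes $1\le V/4$.
- The fit children contribute at most $\alpha\cdot V/(4\alpha)=V/4$.
- At most $2^\sigma(2K+2)$ split children with $i\notin Y$ store $t$. They contribute at most $2^\sigma(2K+2)\cdot V/\kappa=V/4$.
- At most $2^\sigma b$ split children with $i\in Y$ store $t$, and none does if $r=0$. They contribute at most $2^\sigma b\cdot V/(\kappa b)\le V/4$.

This proves the claim. At the root $V=U$, which gives the stated cost. ∎

**Lemma 4.** *All contacts can be covered by pairwise disjoint fitted rectangles, which can be listed in $O(nU\log^2B)$ operations.*

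*Proof.* We describe a recursive procedure that covers the contacts in $I\times C$ by disjoint fitted rectangles inside $I\times C$. It starts from $([0,n),\mathcal C)$, and calls with empty $C$ are skipped. If $|I|\le1$, there is at most one row, and we output each entry as its own rectangle.

Otherwise, declare every strip of $I$ *unsettled* for every column of $C$, and proceed in rounds. In a round, each column whose unsettled strips meet at least $2\sigma$ cells chooses $\sigma$ spread unsettled strips. Group these columns by their choices, and apply Lemma 3 to each of the at most $M^\sigma$ groups. When a part $C'$ receives the index $i$, record its rectangle and declare the corresponding strip *settled* for the columns of $C'$. Each participating column settles one new strip, so there are at most $M$ rounds.

At the end, the unsettled strips of each column meet fewer than $2\sigma$ cells. For each cell $I'$, let $C(I')$ be the set of columns with an unsettled strip in $I'$. Delete the columns of $C(I')$ from all recorded rectangles whose rows lie in $I'$, output what remains, and recurse on $(I',C(I'))$.

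A pair consisting of a strip and a column is settled at most once, so the recorded rectangles are disjoint. The deletions make them disjoint from the recursive outputs. A contact $(t,s)$ with $t\in I'$ is covered recursively if $s\in C(I')$. Otherwise the strip of $t$ was settled for $s$, and the contact lies in a retained rectangle.

The recursion has depth at most $D$. At each depth, a row belongs to at most one call, and a column belongs to at most $(2\sigma)^D\le U$ calls. Since $M$ is constant, a call costs $O(U|\mathcal R\cap I|+(D+E)|C|)$. Summing over the calls proves the lemma. ∎

**Completing the proof.** Let $R\times C$ be a rectangle from Lemma 4, with polynomial $P$, and write $\tilde f_t=f_t+P(t,\cdot)$. Every contact in this rectangle satisfies $|\tilde f_t(s)|\le M+1$.

For each $t\in R$, take the maximal dyadic intervals $[j2^l,(j+1)2^l-1]\subset[0,n-1]$, single points included, on which $|\tilde f_t|\le M+1$. They are disjoint and contain all contacts of $t$ in $C$. The real set $\{|\tilde f_t|\le M+1\}$ has at most $K$ components. So there are $O(\log B)$ such intervals, and a descent of the dyadic tree with Sturm tests finds them in $O(\log B)$ operations.

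For each interval $J$ that occurs, output
$$\{t\in R:t\text{ chose }J\}\times(C\cap J).$$
These rectangles are disjoint and cover the contacts of $R\times C$. On each of them, $F\le2M+1=:\Gamma$. Each row of $R$ and each column of $C$ appears $O(\log B)$ times. The total size and the number of operations are therefore $nU(\log B)^{O(1)}=O(nB^\varepsilon)$.

It remains to bound the bit lengths. Endpoints and levels have $O(\log B)$ bits. A fit step replaces the coefficients of $P$ by linear combinations of these coefficients and those of $K+1$ input polynomials, with rational multipliers of $O(\log B)$ bits. This adds $O(\log B)$ bits to a common denominator and to the numerators. A path has at most $E=O(\log B)$ fit steps, and $P$ restarts from zero in each use of Lemma 3. All other numbers come from these by $O(1)$ operations, so they have $O(\log^2B)$ bits. ∎
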